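# Square-Root Bi-Sketching: A Leading Cost Independent of Model Size for Bilevel Optimization with Bounded Coupling Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched bilevel methods observe lower-level derivatives through factors of width $r$. For layers with at most $m$ rows and $\omega=m/r$, the best published guarantee for $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$ is $O(\omega^2\varepsilon^{-2})$ queries. We show that the leading cost is controlled by the *coupling rank* $d$, which bounds the nuclear norm of a sampled mixed Jacobian relative to a bound on its operator norm. Loss reweighting has $d=1$, however many weights there are. For smooth nonconvex–strongly-convex problems with bounded second moments, and with sketched access to the mixed Jacobian and its adjoint, we give an algorithm that uses

$$O\big(\Gamma\varepsilon^{-2}+\Gamma^3\omega^5\varepsilon^{-1}\big)\ \text{queries},\qquad \Gamma=\Big(1+\frac{\min\{d,m\}}r\Big)\Big(1+\frac{\min\{\sqrt d,m\}}r\Big).$$

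When $r\ge d$ and $\varepsilon\le\omega^{-5}$, this is the optimal full-space order $\varepsilon^{-2}$. In particular, width one attains that order for loss reweighting. No spectral decay of gradients or iterates is assumed. We also prove two small-error lower bounds for arbitrary adaptive sketches. The first factor of $\Gamma$ is necessary for optimization, so our leading term is tight when $r\ge\sqrt d$. The whole of $\Gamma$ is the minimax price of estimating a hypergradient at a known lower-level solution.

## 1 Introduction

Data reweighting, data-mixture learning and hyperparameter selection all tune a variable $x$ through a model $Y$ trained with it. Let $Y$ range over $\mathcal Y=\prod_{\ell=1}^L\mathbb R^{m_\ell\times n_\ell}$. The problem is

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f(x,Y^\star(x)),\qquad Y^\star(x):=\arg\min_{Y\in\mathcal Y}g(x,Y),\tag{1}$$

where $f=\mathbb E\,\ell_f(\cdot,\xi)$, $g=\mathbb E\,\ell_g(\cdot,\zeta)$, and $g(x,\cdot)$ is strongly convex.

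**Hypergradients and the response map.** Write $\mathscr H=\nabla^2_{YY}g$ and $\mathscr J=\nabla^2_{xY}g:\mathcal Y\to\mathbb R^{d_x}$, with sampled versions $\mathscr H_\zeta,\mathscr J_\zeta$. The *response map* is $\mathscr W:=\mathscr H^{-1}\mathscr J^*$. At $(x,Y^\star(x))$,

$$\nabla\Phi=\nabla_xf-\mathscr J[Z^\star],\qquad Z^\star=\mathscr H^{-1}[\nabla_Yf],\qquad \nabla Y^\star=-\mathscr W.\tag{2}$$

**OPR-BROS as a starting point.** BROS (Zhang et al., 2026) saves memory by evaluating derivatives in width-$r$ subspaces. Its guarantee is $O(\omega^8\varepsilon^{-2})$, where $m=\max_\ell m_\ell$ and $\omega=m/r$. OPR-BROS (Anonymous, 2026) sketches the input and output of the Hessian independently, and learns part of the input factor from past iterates. Its guarantee is $O(\omega^2\varepsilon^{-2})$.

**Limitations of the existing theory.**

**L1. The guarantee worsens with model size.** At a fixed width it grows quadratically in $m$.

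**L2. The benefit of history is conditional.** It depends on realized sketch risks, and subspace learning is certified only for a fixed signal with an eigengap.

**L3. The necessary width is unknown.** Neither paper gives a lower bound.

**Key contributions.** Noise in the auxiliary equation reaches the averaged hypergradient only through $\mathscr W^*$. We design the sketches to make this image small, while allowing the noise itself to stay large.

**C1. A dimension-free bi-sketch.** One width-one query estimates any bilinear form $\langle W,\mathscr H[Z]\rangle$ with variance $O(\|W\|^2\|Z\|^2)$, whatever the ranks of $W$ and $Z$ (Lemma 3.1). The factors are weighted by square roots of singular values.

**C2. A leading cost free of model size.** Under a coupling-rank bound $d$ (Assumption 3.3), the coefficient of $\varepsilon^{-2}$ falls from $\omega^2$ to

$$\Gamma:=\Gamma_{\rm out}\Gamma_{\rm in},\qquad \Gamma_{\rm out}:=1+\frac{d\wedge m}{r},\qquad\Gamma_{\rm in}:=1+\frac{\sqrt d\wedge m}{r}.$$

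The remaining term is $O(\Gamma^3\omega^5\varepsilon^{-1})$ (Theorem 3.1). This addresses **L1** and **L2** for small $\varepsilon$.

**C3. A sharp width threshold.** As $\varepsilon\to0$, sketching costs only a constant factor in the worst case if and only if $r\gtrsim d\wedge m$. For hypergradient estimation at a known $Y^\star$, the price is of order exactly $\Gamma$ at every width (Section 4). This addresses **L3**.

Appendix A discusses related work and the ideas we borrow.

**Notation.** On $\mathcal Y$ and $\mathbb R^{d_x}$, $\|\cdot\|$ is the Euclidean norm. For operators, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $a\wedge b=\min\{a,b\}$. The symbol $M\otimes T$ denotes the operator $R\mapsto MRT$; its trace and these norms are products of those of $M$ and $T$. Constants $C,c>0$ depend only on the constants in Section 3.1. They never depend on $d,r,L,\varepsilon$ or any dimension.

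## 2 Square-Root Bi-Sketching

### 2.1 The Query Model and the Bottleneck of Isotropic Factors

Fix $1\le r\le m$. A *query* specifies a point $(x,Y)$, block factors $P_o,P_i$ with $r$ columns per block, coordinates $V\in\prod_\ell\mathbb R^{r\times n_\ell}$, and a vector $v\in\mathbb R^{d_x}$. All may depend on the past. The oracle draws fresh samples, used for this query only, and returns

$$\nabla_x\ell_f,\quad P_o^\top\nabla_Y\ell_f,\quad P_o^\top\nabla_Y\ell_g,\quad P_o^\top\mathscr H_\zeta[P_iV],\quad\mathscr J_\zeta[P_iV],\quad P_o^\top\mathscr J_\zeta^*[v].\tag{3}$$

The first five are the primitives of OPR-BROS. The sixth is the same mixed derivative taken in the other order. Our algorithm uses it only in the parts that cost $o(\varepsilon^{-2})$.

Isotropic factors pay for the model size even when a single number is wanted. Take $\mathscr H=I$, $W=Z=e_1e_1^\top$, and independent Gaussian lifts $Q_o,Q_i$ of the form $GG^\top/r$. Since $\mathbb E[Qe_1e_1^\top Q]\succeq I/r$, the estimate $\langle Q_oW,Q_iZ\rangle$ of $\langle W,Z\rangle=1$ has second moment at least $m/r^2$.

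### 2.2 Square-Root Input Factors

For a positive semidefinite $m_\ell\times m_\ell$ matrix $M$ with pseudoinverse $M^+$, and a standard Gaussian $G\in\mathbb R^{m_\ell\times r}$, set

$$Q(M):=\tfrac1rM^{1/2}GG^\top(M^+)^{1/2}.$$

Blocks and separate uses always receive independent Gaussians. The *square-root sketch* of $Z\in\mathcal Y$ is

$$\widehat Z_\ell:=Q\big((Z_\ell Z_\ell^\top)^{1/2}\big)Z_\ell.\tag{4}$$

Each block has rank at most $r$, so $\widehat Z$ is an admissible input $P_iV$.

We use two basic solvers. Both take steps $\gamma_k=2/(\mu_g(k+k_0))$, where $\mu_g$ is the strong-convexity constant.

- $\mathrm{Lower}(x,Y,N)$ starts at $X=Y$ and repeats $X\leftarrow X-\gamma_kQ(I)\nabla_Y\ell_g(x,X,\zeta)$ for $N$ steps, with $k_0=\lceil C\omega\rceil$.
- $\mathrm{Response}(x,Y,v,N)$ starts at $X=0$ and repeats $X\leftarrow X-\gamma_kQ(I)(\mathscr H_\zeta[\widehat X]-\mathscr J_\zeta^*[v])$ for $N$ steps, with $k_0=\lceil C\omega^2\rceil$. It estimates $\mathscr Wv$.

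### 2.3 Response-Weighted Output Factors

Fix $(x,Y)$ and let $\tau^2:=1\wedge(\max\{d,r^2\}/m)$. If $\tau=1$, set $M_\ell=I$. Otherwise let $\nu=\lceil d/\tau^2\rceil$, draw $v_1,\dots,v_{\nu^2}\sim\mathcal N(0,I_{d_x})$, and compute $X_s=\mathrm{Response}(x,Y,v_s,\lceil\omega^2\nu\rceil)$ one at a time. Set

$$\bar S_\ell:=\tau^2I+\nu^{-2}\sum_sX_{s,\ell}X_{s,\ell}^\top,\qquad M_\ell:=\big(I+\bar S_\ell^{-1/2}\big)^{-1}.\tag{5}$$

The output lift is $Q_o:=Q(M)^\top=Q(M^{-1})$, taken blockwise. It is evaluated by querying with $P_o=M^{1/2}G$.

Starting from $Z^0=0$, with $\gamma=c\tau/\omega^2$, the hypergradient estimator is

$$Z^{k+1}=Z^k-\gamma\,Q_o^k\big(\mathscr H_{\zeta_k}[\widehat Z^k]-\nabla_Y\ell_f(\xi_k)\big),\qquad h=\frac1N\sum_{k<N}\big(\nabla_x\ell_f(\xi_k)-\mathscr J_{\zeta_k}[\widehat Z^k]\big).\tag{6}$$

**Algorithm 1.** *Input:* $x^0,Y^0$ and $\eta\in(0,1]$. Set $K=2\lceil\eta^{-2}\rceil$, $q=\lceil\eta^{-1}\rceil$ and $N=\lceil\Gamma\eta^{-2}+\omega^2\tau^{-1}\eta^{-1}\rceil$. For $t=0,\dots,K-1$:

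1. If $q$ divides $t$, replace $Y^t$ by $\mathrm{Lower}(x^t,Y^t,\lceil C_0\omega\eta^{-2}\rceil)$, where $C_0$ is a large constant.
2. At $(x^t,Y^t)$, compute the weights $M$ and run (6) for $N$ steps to obtain $h^t$.
3. Set $v^t=-\eta h^t/\|h^t\|$, or $v^t=0$ if $h^t=0$. Set $x^{t+1}=x^t+v^t$.
4. Set $Y^{t+1}=Y^t-\mathrm{Response}(x^t,Y^t,v^t,\lceil\omega^2q\rceil)$.

*Output:* $\hat x=x^t$, with $t$ uniform among the $K/2$ indices having the smallest $\|h^t\|$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The functions $f,g$ are twice continuously differentiable, and $g(x,\cdot)$ is $\mu_g$-strongly convex. The maps $\nabla f,\nabla g,\nabla^2g$ are Lipschitz with constants $L_{f,1},L_{g,1},L_{g,2}$, and $\|\nabla_Yf(x,Y^\star(x))\|\le L_{f,0}$. Initially, $\Phi(x^0)-\inf\Phi\le\Delta_0$ and $\|Y^0-Y^\star(x^0)\|\le R_0$.

**Assumption 3.2 (Oracles).** All sampled derivatives are unbiased. The sampled gradients have variance at most $\sigma^2$. The self-adjoint operator $\mathscr H_\zeta$ satisfies $\mathbb E\|\mathscr H_\zeta[W]\|^2\le B_H\|W\|^2$ for all $W$.

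**Assumption 3.3 (Coupling rank).** For an integer $d\ge1$ and all $(x,Y)$,

$$\mathbb E\|\mathscr J_\zeta\|_{\rm op}^2\le B_J,\qquad\mathbb E\|\mathscr J_\zeta\|_*^2\le d^2B_J.$$

**Remark 3.1.** Assumptions 3.1 and 3.2 follow OPR-BROS. The first bound in Assumption 3.3 is of the usual kind (Ghadimi & Wang, 2018), but it is stronger than the directional bound used by OPR-BROS. Given the first bound, the second holds whenever $\operatorname{rank}\mathscr J_\zeta\le d$, so $d=d_x$ is always valid.

In loss reweighting, $\ell_g=w_\zeta(x)\,\ell_\zeta(Y)+\mathrm{reg}(Y)$. Then $\mathscr J_\zeta=\nabla w_\zeta\,\nabla\ell_\zeta^{\,*}$ has rank one, so **$d=1$ for any number of weights**. Minibatch averaging preserves both bounds.

### 3.2 Stochastic Directions and State Tracking

Assumptions 3.1–3.3 are in force throughout this section.

**Lemma 3.1 (Dimension-free bi-sketch).** *For $Z\in\mathcal Y$ and a positive semidefinite operator $\Sigma$ on $\mathcal Y$, we have $\mathbb E\widehat Z=Z$ and*

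$$\mathbb E\langle\mathscr H_\zeta[\widehat Z],\Sigma\,\mathscr H_\zeta[\widehat Z]\rangle\le B_H\|Z\|^2\Big(\|\Sigma\|_{\rm op}+2\min\Big\{\frac{\|\Sigma\|_F}r,\ \omega\|\Sigma\|_{\rm op}\Big\}\Big),\tag{7}$$

$$\mathbb E\|\mathscr J_\zeta[\widehat Z]\|^2\le2B_J\Gamma_{\rm in}\|Z\|^2.\tag{8}$$

*In particular, for an independent square-root sketch $\widehat W$, the unbiased estimate $\langle\widehat W,\mathscr H_\zeta[\widehat Z]\rangle$ has second moment at most $(1+2/r)^2B_H\|W\|^2\|Z\|^2$.*

The total variance of $\widehat Z$ can still be of order $\omega\|Z\|^2$. That variance is spread over so many directions that its covariance has a dimension-free Frobenius norm.

**Lemma 3.2 (Hypergradient estimation).** *At any $(x,Y)$, step 2 of Algorithm 1 uses at most $C(\Gamma\eta^{-2}+\Gamma^3\omega^5)$ queries, and*

$$\mathbb E\|h-\nabla\Phi(x)\|^2\le C\big(\eta^2+\|Y-Y^\star(x)\|^2\big).$$

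**Lemma 3.3 (Lower-level tracking).** *After step 1 of every iteration, $\mathbb E\|Y^t-Y^\star(x^t)\|^2\le C\eta^2$. Steps 1 and 4 use at most $C\omega^2\eta^{-3}$ queries in total.*

### 3.3 Main Convergence Guarantee

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and let $0<\varepsilon\le1$. With $\eta=c\sqrt\varepsilon$, Algorithm 1 returns $\hat x$ satisfying $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ after at most*

$$C\big(\Gamma\varepsilon^{-2}+\Gamma^3\omega^5\varepsilon^{-1}\big)$$

*queries. If $r\ge\sqrt m$ or $d\ge m$, the second term can be replaced by $\omega^2\varepsilon^{-3/2}$.*

*Proof sketch.* Averaging (6) leaves a boundary term and a martingale whose auxiliary part is multiplied by $\mathscr W^*$. The weights (5) control both norms of $\Sigma$ in (7), which gives variance $O(\Gamma)$ per query. Lemma 3.3 moves the cost of the lower problem into a lower-order term. Normalized descent then needs $O(\eta^{-2})$ hypergradients. Appendix B gives the proof. □

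**Corollary 3.1.** *If also $r\ge d$ and $\varepsilon\le\omega^{-5}$, then $O(\varepsilon^{-2})$ queries suffice. For loss reweighting this applies with $r=1$.*

Indeed, $\Gamma\le4$ when $r\ge d$.

## 4 Lower Bounds

Both theorems apply to all randomized adaptive algorithms that use the queries (3). The constants in Assumptions 3.1–3.3 are fixed at suitable absolute values, and $c>0$ is absolute. Appendix C gives the proofs.

**Theorem 4.1 (Optimization).** *Let $1\le r\le m$, $d\ge1$ and $\varepsilon\le c$. There is a family of instances with $Y\in\mathbb R^{m\times1}$ and large $d_x$ on which guaranteeing $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ requires at least $c\,\Gamma_{\rm out}\varepsilon^{-2}$ queries.*

**Theorem 4.2 (Estimation).** *Let $1\le r\le m$, $d\ge1$ and $\eta\le c/\Gamma_{\rm in}$. There is a family of instances with $Y\in\mathbb R^{m\times2m}$, $d_x\le d$ and $Y^\star(0)=0$ on which estimating $\nabla\Phi(0)$ with mean squared error $\eta^2$ requires at least $c\,\Gamma\eta^{-2}$ queries.*

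Combining these with Theorem 3.1 and Lemma 3.2 gives the following.

**Corollary 4.1.** *Consider all instances satisfying the assumptions, for given $m,r,d$.*

1. *If $r\ge\sqrt d$ and $\varepsilon\le c\Gamma^{-2}\omega^{-5}$, the minimax complexity of optimization is $\Theta(\Gamma_{\rm out}\varepsilon^{-2})$.*
2. *As $\varepsilon\to0$, the minimax complexity is within a constant factor of the full-space order $\varepsilon^{-2}$ if and only if $r\gtrsim d\wedge m$.*
3. *If $\eta\le c\Gamma^{-1}\omega^{-5/2}$, the minimax complexity of estimating $\nabla\Phi(x)$ given $Y^\star(x)$ is $\Theta(\Gamma\eta^{-2})$.*

## 5 Memory and Computational Complexity

Like OPR-BROS, Algorithm 1 keeps two lower-space states. One is $Y$, and the other is a work state shared by (6) and the solvers. It also stores the width-$r$ factors, the upper iterates, and $O(\sum_\ell m_\ell^2)$ numbers for the weights.

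Forming (4) requires a singular value decomposition of each block at each query. Our bounds count derivative queries and exclude this arithmetic. We make no claim about running time.

## 6 Conclusion

For small $\varepsilon$, the sketch width only has to match the coupling rank, whatever the size of the model. This statement is minimax, so sketching may still slow down an individual easy instance. When $r<\sqrt d$, our optimization bounds differ by the factor $\Gamma_{\rm in}$, and Theorem 4.2 shows that a better stand-alone hypergradient estimator cannot close the gap. We have not optimized the lower-order term. A single-loop method with the same guarantee remains open.

# Appendix

## A Related Work

**Stochastic bilevel optimization.** MA-SOBA attains $O(\varepsilon^{-2})$ with full-space derivatives (Chen et al., 2024). Recent complexity results of Gu et al. (2026) and Pan & Yang (2026) concern unsketched first-order oracles. The independent input and output factors that we use come from OPR-BROS. Step 4 follows the lower-level predictor of Chen et al. (2022), with periodic refreshes as in SARAH (Nguyen et al., 2017). The averaging identity in Appendix B.3 is due to Polyak & Juditsky (1992), used with a constant step as in Bach & Moulines (2013).

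**Unbiased low-rank sketches.** The family $Q(M)$ is not new. Cooijmans & Martens (2019) optimize matrix-weighted Gaussian sketches for recurrent learning. Benzing et al. (2019) use square roots of singular values and random signs to minimize the total variance of an unbiased low-rank approximation. Li et al. (2026) and Liu (2026) optimize related second-moment criteria. What we add is the control of the *Frobenius norm of the covariance* on both sides of an unknown operator, and the weights (5) that exploit it.

**Dimension-free estimation.** Length-squared sampling estimates a single inner product with dimension-free variance (Tang, 2019). Malladi et al. (2023) obtain effective-rank rates for one-sided random directions. Bujanović & Kressner (2021) study isotropic rank-one probes. Wang et al. (2026) remove the asymptotic cost of sketching a Newton system, whereas here the observed derivatives themselves are sketched.

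**Lower bounds.** Theorem 4.1 adapts the chains of Carmon et al. (2020) and the Bernoulli hiding of Arjevani et al. (2023). Theorem 4.2 saturates the signal to hide it from gradient queries, in the spirit of Kwon et al. (2024).

## B Complete Proof of Theorem 3.1

Under Assumption 3.1, the maps $Y^\star$ and $\nabla\Phi$ are $C$-Lipschitz and $\|Z^\star\|\le C$ (Anonymous, 2026, Lemma B.6). The map $\mathscr W$ is $C$-Lipschitz in $(x,Y)$, because $\mathscr H\succeq\mu_gI$, $\|\mathscr J\|_{\rm op}\le L_{g,1}$, and both operators are Lipschitz.

Since $\|\cdot\|_F^2\le\|\cdot\|_{\rm op}\|\cdot\|_*$, Assumption 3.3 and the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\|\mathscr J_\zeta\|_F^2\le dB_J,\qquad\|\mathscr W\|_{\rm op}\le C,\qquad\|\mathscr W\|_F^2\le Cd,\qquad\|\mathscr W\|_*\le Cd.\tag{9}$$

### B.1 Proof of Lemma 3.1

**Lemma B.1 (Sketch covariance).** *If the columns of $X$ lie in the range of $M$, then*

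$$\mathbb E\,Q(M)X=X,\qquad\operatorname{Cov}(Q(M)X)\preceq\tfrac2r\,M\otimes(X^\top M^+X).$$

*Proof.* The mean follows from $\mathbb EGG^\top=rI$. For a test matrix $R$, put $A=(M^+)^{1/2}XR^\top M^{1/2}$. Then $\langle R,Q(M)X\rangle$ is an average of $r$ independent Gaussian quadratic forms with matrix $A$. Its variance is

$$\tfrac1r\big(\|A\|_F^2+\operatorname{tr}A^2\big)\le\tfrac2r\|A\|_F^2=\tfrac2r\langle R,\,MR\,X^\top M^+X\rangle.\qquad□$$

Taking $M=I$ gives $\mathbb E\|Q(I)X\|^2\le3\omega\|X\|^2$. For the sketch (4), independence of the blocks gives

$$\operatorname{Cov}(\widehat Z)\preceq\mathscr C_Z:=\tfrac2r\bigoplus_\ell(Z_\ell Z_\ell^\top)^{1/2}\otimes(Z_\ell^\top Z_\ell)^{1/2}.$$

Both square roots have Frobenius norm $\|Z_\ell\|$ and trace $\|Z_\ell\|_*\le\sqrt m\|Z_\ell\|$. Hence

$$\|\mathscr C_Z\|_F\le\tfrac2r\|Z\|^2,\qquad\operatorname{tr}\mathscr C_Z\le2\omega\|Z\|^2.\tag{10}$$

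*Proof of Lemma 3.1.* The left side of (7) is at most $B_H\|\Sigma\|_{\rm op}\|Z\|^2+\mathbb E\operatorname{tr}(\Sigma\mathscr H_\zeta\mathscr C_Z\mathscr H_\zeta)$. Since $\mathbb E\mathscr H_\zeta^2\preceq B_HI$, the last expectation is at most $B_H\|\Sigma\|_{\rm op}\operatorname{tr}\mathscr C_Z$. By Cauchy–Schwarz it is also at most

$$\big(\mathbb E\|\mathscr H_\zeta\Sigma\|_F^2\big)^{1/2}\big(\mathbb E\|\mathscr C_Z\mathscr H_\zeta\|_F^2\big)^{1/2}\le B_H\|\Sigma\|_F\|\mathscr C_Z\|_F.$$

Now (10) gives (7).

Let $\mathscr N=\mathbb E\mathscr J_\zeta^*\mathscr J_\zeta$. Then $\mathscr N\preceq B_JI$ and $\operatorname{tr}\mathscr N\le dB_J$, so $\|\mathscr N\|_F\le B_J\sqrt d$. The left side of (8) is at most $\langle Z,\mathscr NZ\rangle+\operatorname{tr}(\mathscr N\mathscr C_Z)$, and (10) gives (8).

For the last claim, apply (7) to $\Sigma=WW^*+\mathscr C_W$. Its operator and Frobenius norms are at most $(1+2/r)\|W\|^2$. □

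### B.2 The Solvers and the Output Weights

**Lemma B.2 (Solvers).** *The output $X$ of $\mathrm{Lower}$ satisfies*

$$\mathbb E\|X-Y^\star(x)\|^2\le C\omega\big(1+\|Y-Y^\star(x)\|^2\big)/N.$$

*With $s^2=\mathbb E\|\mathscr J_\zeta^*v\|^2$, the output $X$ of $\mathrm{Response}$ satisfies*

$$\mathbb E\|X-\mathscr Wv\|^2\le C\omega^2s^2/N,\qquad\|\mathbb EX-\mathscr Wv\|\le C\omega^2s/N.$$

*Proof.* Let $e_k$ be the error at step $k$. In both solvers the mean direction has inner product at least $\mu_g\|e_k\|^2$ with $e_k$. The direction has second moment at most $A(\|e_k\|^2+s^2)$. For Lower, take $A=C\omega$ and $s=1$. For Response, take $A=C\omega^2$, using (10) and $\|\mathscr Wv\|\le s/\mu_g$. In both cases take $A\ge L_{g,1}^2$.

For $\gamma_k\le\mu_g/A$, the quantity $u_k=\mathbb E\|e_k\|^2$ therefore obeys

$$u_{k+1}\le(1-\mu_g\gamma_k)u_k+\gamma_k^2As^2.\tag{11}$$

Choose $k_0\ge2A/\mu_g^2$ and put $U=k_0(u_0+2s^2)$. If $u_k\le U/j$ with $j=k+k_0$, then (11) gives $u_{k+1}\le(j-1)U/j^2\le U/(j+1)$. Induction proves both second-moment bounds.

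For Response, $\mathbb Ee_{k+1}=(I-\gamma_k\mathscr H)\mathbb Ee_k$. Hence $\|\mathbb Ee_N\|\le k_0\|e_0\|/(N+k_0)$. □

Let $W_j$ be the images under $\mathscr W$ of a complete basis of right singular vectors. By (9), $\|W_j\|\le C$ and $\sum_j\|W_j\|\le Cd$. Define

$$T_\ell:=\sum_jW_{j,\ell}^\top M_\ell^{-1}W_{j,\ell},\qquad\Sigma:=\mathscr W\mathscr W^*+\tfrac2r\bigoplus_\ell M_\ell\otimes T_\ell.$$

**Lemma B.3 (Output weights).** *Given $M$, every $R\in\mathcal Y$ satisfies*

$$\mathbb EQ_oR=R,\qquad\mathbb E\|Q_oR\|^2\le5\omega\tau^{-1}\|R\|^2,\qquad\mathbb E\|\mathscr W^*Q_oR\|^2\le\langle R,\Sigma R\rangle.$$

*Averaging over $M$,*

$$\mathbb E\|\Sigma\|_{\rm op}\le C\Gamma_{\rm out},\qquad\mathbb E\|\Sigma\|_F\le C\Gamma_{\rm out}(r+\sqrt d).\tag{12}$$

*Proof.* We have $I\preceq M_\ell^{-1}\preceq2\tau^{-1}I$. Lemma B.1 applied to $Q(M^{-1})$ gives the first two claims. The third follows from Lemma B.1 and the identity $\|\mathscr W^*Q_oR\|^2=\sum_j\langle Q(M)W_j,R\rangle^2$.

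By (9), $\mathscr W\mathscr W^*$ has operator norm at most $C$ and Frobenius norm at most $C\sqrt d$. It remains to bound the direct sum.

*Case $\tau=1$.* Here $M_\ell=I$ and $\sum_\ell\operatorname{tr}T_\ell\le Cd$. For a unit vector $y$,

$$y^\top T_\ell y=\sum_{i\le m_\ell}\sum_j\langle W_{j,\ell},e_iy^\top\rangle^2\le m\|\mathscr W\|_{\rm op}^2.$$

So $\|T_\ell\|_{\rm op}\le C(d\wedge m)$, and

$$\Big\|\bigoplus_\ell I\otimes T_\ell\Big\|_F^2\le Cmd\,(d\wedge m)=C(d\wedge m)^2\max\{d,m\}.$$

Since $\tau=1$ means $m\le\max\{d,r^2\}$, (12) follows.

*Case $\tau<1$.* Here $d<m$ and $m\tau^2=\max\{d,r^2\}$. Put

$$S_\ell=\sum_jW_{j,\ell}W_{j,\ell}^\top,\qquad\widetilde S_\ell=\nu^{-2}\sum_s(\mathscr Wv_s)_\ell(\mathscr Wv_s)_\ell^\top,$$

so that $\mathbb E\widetilde S_\ell=S_\ell$. Define

$$\delta_1^2=\sum_\ell\|\widetilde S_\ell-S_\ell\|_F^2,\qquad\delta_2=\nu^{-2}\sum_s\|X_s-\mathscr Wv_s\|^2.$$

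Gaussian moments give $\mathbb E\delta_1^2\le3\|\mathscr W\|_F^4/\nu^2\le C\tau^4$. Lemma B.2 and (9) give $\mathbb E\delta_2\le Cd/\nu\le C\tau^2$. The inequality $(A+B)(A+B)^\top\preceq2AA^\top+2BB^\top$ then yields

$$S_\ell\preceq\Lambda\bar S_\ell\ \text{ for all }\ell,\qquad\Lambda:=2+(\delta_1+2\delta_2)/\tau^2,\qquad\mathbb E\Lambda\le C.$$

In particular, $\|\bar S_\ell^{-1/2}W_{j,\ell}\|_{\rm op}\le\sqrt\Lambda$. By (5),

$$\|W_{j,\ell}^\top M_\ell^{-1}W_{j,\ell}\|_F\le\|W_{j,\ell}\|^2+\sqrt\Lambda\,\|W_{j,\ell}\|\le C\sqrt\Lambda\,\|W_{j,\ell}\|.$$

Minkowski's inequality now gives

$$\Big(\sum_\ell\|T_\ell\|_F^2\Big)^{1/2}\le C\sqrt\Lambda\sum_j\|W_j\|\le C\sqrt\Lambda\,d.$$

Since $\|M_\ell\|_{\rm op}\le1$, this proves the first bound in (12).

For the second bound, $M_\ell$ commutes with $\bar S_\ell$ and $M_\ell\preceq\bar S_\ell^{1/2}$. Hence

$$\max_\ell\|M_\ell\|_F^2\le m\tau^2+\nu^{-2}\sum_s\|X_s\|^2,$$

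and the right side has expectation at most $C(r^2+d)$. Cauchy–Schwarz completes the proof. □

### B.3 Proof of Lemma 3.2

Evaluate all derivatives at $(x,Y)$. Put

$$Z^\circ=\mathscr H^{-1}[\nabla_Yf],\qquad\bar h=\nabla_xf-\mathscr J[Z^\circ],\qquad s^2=1+\|Y-Y^\star(x)\|^2.$$

We have $Z^\circ-Z^\star=\mathscr H^{-1}[\nabla_Yf-\mathscr H[Z^\star]]$. The bracket vanishes at $Y=Y^\star(x)$ and is $C$-Lipschitz in $Y$. Consequently,

$$\|Z^\circ\|\le Cs,\qquad\|\bar h-\nabla\Phi(x)\|\le C\|Y-Y^\star(x)\|.\tag{13}$$

Condition on $M$, and let $R^k=\mathscr H_{\zeta_k}[\widehat Z^k]-\nabla_Y\ell_f(\xi_k)$. By Lemma B.3 and (10), inequality (11) applies to $Z^k-Z^\circ$ with $A=C\omega^2/\tau$ and $\gamma=\mu_g/A$. Therefore

$$\mathbb E[\|Z^k\|^2\mid M]\le Cs^2\quad\text{for all $k$ and every value of $M$.}\tag{14}$$

Define the martingale differences

$$\Xi^k=Q_o^kR^k-\mathscr H[Z^k-Z^\circ],\qquad\chi^k=\nabla_x\ell_f(\xi_k)-\nabla_xf-\mathscr J_{\zeta_k}[\widehat Z^k]+\mathscr J[Z^k].$$

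The recursion gives $Z^k-Z^\circ=\mathscr H^{-1}[(Z^k-Z^{k+1})/\gamma-\Xi^k]$. Since $\mathscr J\mathscr H^{-1}=\mathscr W^*$ and $Z^0=0$, summing gives the exact identity

$$h-\bar h=\frac1N\sum_{k<N}\big(\chi^k+\mathscr W^*\Xi^k\big)+\frac{\mathscr W^*Z^N}{\gamma N}.$$

By (8) and (14), $\mathbb E\|\chi^k\|^2\le C\Gamma_{\rm in}s^2$. The lift $Q_o^k$ is independent of $R^k$ given $M$. So Lemma B.3, (7) and (14) give

$$\mathbb E[\|\mathscr W^*\Xi^k\|^2\mid M]\le\mathbb E[\langle R^k,\Sigma R^k\rangle\mid M]\le Cs^2\big(\|\Sigma\|_{\rm op}+\min\{\|\Sigma\|_F/r,\ \omega\|\Sigma\|_{\rm op}\}\big).$$

By (12), the expectation of the right side is at most $C\Gamma s^2$. Orthogonality of martingale differences now yields

$$\mathbb E\|h-\bar h\|^2\le Cs^2\Big(\frac\Gamma N+\frac{\omega^4}{\tau^2N^2}\Big)\le Cs^2\eta^2.$$

Together with (13), this proves the error bound.

For the cost, $\tau^{-1}\le\sqrt\omega$ gives $\omega^2\tau^{-1}\eta^{-1}\le\eta^{-2}+\omega^5$. The weights need queries only when $\tau<1$. In that case $\nu\le2dm/r^2\le2\omega\Gamma$, so they cost at most $C\omega^2\nu^3\le C\Gamma^3\omega^5$. □

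### B.4 Proof of Lemma 3.3

Let $e^t=Y^t-Y^\star(x^t)$. By (2) and the Lipschitz property of $\mathscr W$,

$$\|Y^\star(x^{t+1})-Y^\star(x^t)+\mathscr W(x^t,Y^t)v^t\|\le C\eta(\eta+\|e^t\|).$$

Given the past and $v^t$, Lemma B.2 shows that step 4 has bias at most $C\eta/q\le C\eta^2$ and variance at most $C\eta^2/q$. Thus $e^{t+1}-e^t$ is a martingale difference with second moment at most $C\eta^2/q$, plus a term of norm at most $C\eta(\eta+\|e^t\|)$.

Suppose the refresh at time $t_0$ achieves $\|e^{t_0}\|_{L^2}\le\eta$. Until the next refresh,

$$\|e^t\|_{L^2}\le C\eta+C\eta\sum_{t_0\le j<t}\big(\eta+\|e^j\|_{L^2}\big).$$

Since $q\eta\le2$, Grönwall's inequality gives $\|e^t\|_{L^2}\le C_1\eta$, where $C_1$ does not depend on $C_0$.

By induction, every refresh starts with $L^2$ error at most $\max\{R_0,C_1\}$. By Lemma B.2, a large enough $C_0$ reduces this error to $\eta$, which closes the induction.

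There are $O(\eta^{-1})$ refreshes, each costing $O(\omega\eta^{-2})$ queries. There are $K$ executions of step 4, each costing $O(\omega^2\eta^{-1})$. □

### B.5 Proof of Theorem 3.1

Let $\delta_t=\|h^t-\nabla\Phi(x^t)\|$. Lemmas 3.2 and 3.3 give $\mathbb E\delta_t^2\le C\eta^2$. By smoothness,

$$\Phi(x^{t+1})\le\Phi(x^t)-\eta\|h^t\|+\eta\delta_t+C\eta^2.$$

Summing gives, on every sample path,

$$\bar H:=\frac1K\sum_t\|h^t\|\le C\eta+\frac1K\sum_t\delta_t.$$

Each of the $K/2$ smallest values of $\|h^t\|$ is at most $2\bar H$. Hence

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le8\,\mathbb E\bar H^2+\frac4K\sum_t\mathbb E\delta_t^2\le C\eta^2.$$

The total cost is at most $CK(\Gamma\eta^{-2}+\Gamma^3\omega^5)+C\omega^2\eta^{-3}$. The last term is absorbed because $\omega^2\eta^{-3}\le\eta^{-4}+\omega^4\eta^{-2}$. If $r\ge\sqrt m$ or $d\ge m$, then $\tau=1$ and the cost is at most $C(\Gamma\eta^{-4}+\omega^2\eta^{-3})$. Take $\eta=c\sqrt\varepsilon$. □

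## C Proofs of the Lower Bounds

In this appendix $C,c$ are absolute. We may fix the algorithm's random seed, since the instance is drawn at random.

### C.1 Two Tools

Let $\mathcal Q_D=\{\pm D^{-1/2}\}^D$, and let $\theta^j$ denote $\theta$ with sign $j$ flipped.

**Lemma C.1.** *Let $\theta$ be uniform on $\mathcal Q_D$. Suppose that, for every $\theta$ and every query, the divergences between the answer laws under $\theta$ and $\theta^j$ satisfy $\sum_j\mathrm{KL}_j\le\kappa$. Let $\mathcal T$ be the transcript of $N$ adaptive queries. Then $I(\theta;\mathcal T)\le N\kappa$. If $N\kappa\le D/2$, every estimator gets at least $D/4$ signs wrong in expectation.*

*Proof.* Let $\mathbb P_\theta$ be the law of $\mathcal T$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le N\kappa$. Independence of the signs and convexity of the divergence give

$$I(\theta;\mathcal T)\le\sum_jI(\theta_j;\mathcal T\mid\theta_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j}).$$

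Sign $j$ is wrong with probability at least $\frac12(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j}))$. By the Pinsker and Jensen inequalities, the average total variation is at most $\sqrt{N\kappa/(2D)}\le1/2$. □

The second tool is a saturation map. Define $\rho(y)=h_0(\|y\|)\,y/\|y\|$, where $h_0$ is smooth, $h_0(t)=t$ on $[0,2]$, $0\le h_0'\le1$, and $h_0$ is constant on $[3,\infty)$. Then $\rho$ is 1-Lipschitz and equals the identity on the ball of radius 2. It and its first three derivatives are bounded independently of the dimension.

### C.2 Proof of Theorem 4.1

The instance has $T$ stages. Each stage can be passed only by learning a hidden direction through the sketches.

**Construction.** Put $p=d\wedge m$, $\epsilon^2=65\varepsilon$ and $T=\lfloor\epsilon^{-2}\rfloor$. For $i\le T$, draw independent uniform $\theta_i\in\mathcal Q_p$ and $\vartheta_i\in\mathcal Q_{p'}$, where $p'$ is chosen below.

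Fix a smooth nonincreasing $\lambda$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. Fix three smooth, nonnegative, radially nonincreasing functions with dimension-free profiles:

- $\varphi(z)=\lambda(\|z\|)$;
- $\beta$, with compact support and $\nabla\beta(z)=-3z$ for $\|z\|\le2$;
- $\psi$, constant near 0, zero for $\|z\|\ge\frac34$, and with $\|\nabla\psi(z)\|\ge1$ for $\frac14\le\|z\|\le\frac12$.

For $y\in\mathbb R^p$ and $w=(w_1,\dots,w_T)\in(\mathbb R^{p'})^T$, set

$$z_j=w_j-\vartheta_j,\qquad\alpha_j=1-\varphi(z_j),\qquad t_i=\sum_{j\le i}\alpha_j^2,\qquad\pi_i=\lambda(t_{i-1})-\lambda(t_i),$$

$$U(y,w)=-\sum_i\pi_i\big[\langle\theta_i,\rho(y)\rangle+\varphi(y-\theta_i)\beta(z_i)\big],\qquad F=U-\kappa_0\sum_j\psi(z_j).$$

Let $x=(u,w)$ with $u\in\mathbb R^p$, and let $y$ be the first $p$ entries of $Y\in\mathbb R^{m\times1}$. Define

$$g=\tfrac12\|Y\|^2-\langle u,y\rangle,\qquad f=\tfrac12\|x\|^2+\epsilon^2F(y/\epsilon,w/\epsilon),$$

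and start at $x^0=0$, $Y^0=0$. Then $\Phi(x)=\epsilon^2\Phi_0(x/\epsilon)$, where $\Phi_0=\frac12\|x\|^2+F(u,w)$. The lower level is noiseless, and $\|\mathscr J\|_*=p\le d$.

**Regularity.** Let dots denote derivatives along a unit-speed line. We claim that

$$\sum_i\big(|\pi_i|+|\dot\pi_i|+|\ddot\pi_i|\big)\le C.\tag{15}$$

Only indices up to the first one with $t_i>\frac12$ contribute, and over these $\sum_j\alpha_j^2\le\frac32$. We have $|\dot\alpha_j|\le C\|\dot w_j\|$ and $|\ddot\alpha_j|\le C\|\dot w_j\|^2$. By Cauchy–Schwarz, the sequences $(t_i)$, $(\dot t_i)$ and $(\ddot t_i)$ have total variation at most $C$ over these indices, and all start at zero. Products and Lipschitz images of such sequences have bounded variation. This applies to $\lambda(t_i)$, $\lambda'(t_i)\dot t_i$ and $\lambda''(t_i)\dot t_i^2+\lambda'(t_i)\ddot t_i$, which proves (15).

Hence $U$, $\nabla U$ and $\nabla^2U$ are bounded by an absolute constant $C_U$. Set $\kappa_0=C_U+3$. The Hessian of $\sum_j\psi(z_j)$ is block diagonal and bounded, and $\Phi(0)-\inf\Phi\le C\epsilon^2T\le C$. So Assumption 3.1 holds.

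**Large gradients.** We claim that $\|\nabla\Phi_0\|\ge\frac14$ whenever $\|z_T\|>\frac12$.

If some $\|z_j\|$ lies in $[\frac14,\frac12]$, then $\|\nabla_{w_j}\Phi_0\|\ge\kappa_0-C_U-\frac32\ge1$.

Otherwise, $\pi$ is locally the indicator of the first index $i$ with $\|z_i\|>\frac12$. If $\|u\|>2$, then $\|\nabla_u\Phi_0\|\ge\|u\|-1\ge1$. If $\|u\|\le2$, then $\nabla_u\Phi_0=(1+c_1)(u-\theta_i)$ with $c_1\ge0$. So we may assume $\|u-\theta_i\|<\frac14$, in which case $\varphi(u-\theta_i)=1$. Then

$$\nabla_{w_i}\Phi_0=\vartheta_i+(1+c_2)z_i,$$

where $c_2\ge0$ always and $c_2\ge3$ when $\|z_i\|\le2$. This vector has norm at least 1, proving the claim.

**Noise.** Obtain $\ell_f$ by making two changes in $U$:

- In the linear term, replace $\theta_i$ by $\theta_i+\xi_i/\epsilon$, with independent $\xi_i\sim\mathcal N(0,I/p)$.
- Multiply each term $\varphi\beta$ by $\iota/\epsilon^2$, with a single $\iota\sim\mathrm{Bernoulli}(\epsilon^2)$.

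By (15), $\|\sum_i\pm\nabla\pi_i\|\le C$ for every choice of signs. Averaging over signs gives $\sum_i\|\nabla\pi_i\|^2\le C$. Each change therefore adds variance at most $C/\epsilon^2$ to $\nabla F$, and at most $C$ to $\nabla f$. So Assumption 3.2 holds.

**Simulation.** We use the scaled variables. In stage $i$, a simulator knows $(\theta_j,\vartheta_j)$ for $j<i$. For each query it receives $\iota$ and the projection of $\theta_i+\xi_i/\epsilon$ onto the span of $\rho(y)$ and the columns of $\rho'(y)P_o$. Here $P_o$ is restricted to its first $p$ rows, so the span has dimension at most $r+1$. If $\iota=1$ and $\|y-\theta_i\|\le\frac12$, the simulator also receives $(\theta_i,\vartheta_i)$, and the stage ends.

Call a point *clean* if $\|z_j\|>\frac34$ for all $j\ge i$. Near a clean point, $\pi_i=\lambda(t_{i-1})$, $\pi_j=0$ for $j>i$, and $\psi(z_j)=0$ for $j\ge i$. The simulator can then produce the exact oracle answer. Let it always answer as though the point were clean.

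For a fixed $y$ and a uniform $\theta\in\mathcal Q_D$, the event $\|y-\theta\|\le\frac34$ forces $\langle y/\|y\|,\theta\rangle\ge\frac12$. Hoeffding's inequality gives

$$\Pr\big(\|y-\theta\|\le\tfrac34\big)\le e^{-D/8}.\tag{16}$$

In the simulation, each unrevealed $\vartheta_j$ remains uniform given the transcript. So all $N$ queries and the output are clean except with probability $(N+1)Te^{-p'/8}$. Choose $p'$ to make this at most $1/12$.

**Stage length.** Let $N_0=\lfloor c_0\Gamma_{\rm out}\epsilon^{-2}\rfloor$. We show that, given the earlier stages, a stage ends within $N_0$ queries with probability at most $\frac12$. Fix a large absolute constant $p_0$, and then a small $c_0$.

If $p/r\le p_0$, the probability of seeing any $\iota=1$ is at most $c_0(1+p_0)\le\frac12$.

If $p/r>p_0$, run the stage for $N_0$ queries with the ending rule disabled, and call the transcript $\mathcal T$. Let $\mathcal E$ be the event that some query has $\iota=1$ and $\|y-\theta_i\|\le\frac12$. Then $\mathcal E$ is exactly the event that the stage would have ended.

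For a query with projector $\Pi$, we have $\mathrm{KL}_j=2\epsilon^2\|\Pi e_j\|^2$. These sum to at most $4r\epsilon^2$, so Lemma C.1 gives $I(\theta_i;\mathcal T)\le8c_0p$.

Under the product of the marginals of $\theta_i$ and $\mathcal T$, (16) bounds the probability of $\mathcal E$ by $N_0\epsilon^2e^{-p/8}\le e^{-p/16}$. Any laws $\mathbb P,\mathbb Q$ satisfy $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Therefore

$$\Pr(\mathcal E)\le\frac{8c_0p+\log2}{p/16}\le\frac12.$$

**Conclusion.** Suppose $N\le TN_0/4$. To finish all stages, at least $3T/4$ of them must end within $N_0$ queries. The expected number of such stages is at most $T/2$, so finishing has probability at most $2/3$.

With probability at least $\frac13-\frac1{12}=\frac14$, the simulation is therefore exact, unfinished, and has a clean output. On this event $\|\nabla\Phi(\hat x)\|\ge\epsilon/4$. Hence $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\epsilon^2/64>\varepsilon$. Finally, $TN_0/4\ge c\,\Gamma_{\rm out}\varepsilon^{-2}$. □

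### C.3 Proof of Theorem 4.2

**Construction.** Set

$$p=d\wedge m,\qquad n_0=\lfloor d/p\rfloor\wedge m,\qquad D=pn_0,\qquad k=\lfloor\sqrt D\rfloor,$$

$$a=\max\{1,p/r\},\qquad b=\max\{1,k/r\}.$$

Then $k\ge(\sqrt d\wedge m)/3$, so $\Gamma\le8ab$. Also $b\le\Gamma_{\rm in}$ and $a\le D\le d$.

Let $Y_A$ and $Y_B$ be $p\times n_0$ and $k\times k$ submatrices of $Y$, taken from the top rows and from disjoint columns. Let $Z_0=I_k/\sqrt k$, let $\phi$ be the scalar version of $\rho$, and put

$$\chi(Y_B)=b^{-1/2}\phi\big(b^{1/2}\langle Z_0,Y_B\rangle\big).$$

For $x\in\mathbb R^{p\times n_0}$, a uniform $\theta\in\mathcal Q_D$, and $\delta=3\eta$, define

$$f=\tfrac12\|x\|^2+\langle Z_0,Y_B\rangle,\qquad g=\tfrac12\|Y\|^2-\langle x,Y_A\rangle-\delta\,\langle\theta,\rho(Y_A)\rangle\,\chi(Y_B).$$

The last term has second and third derivatives of norm at most $C\delta b$. So Assumption 3.1 holds when $\eta\le c/\Gamma_{\rm in}$. The mixed Jacobian is fixed, with operator norm 1 and nuclear norm $D\le d$.

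At $x=0$ we have $Y^\star=0$ and $\mathscr H=I-\delta(\theta Z_0^*+Z_0\theta^*)$. Thus $Z^\star=(Z_0+\delta\theta)/(1-\delta^2)$, and

$$\nabla\Phi(0)=\frac{\delta\,\theta}{1-\delta^2}.$$

**Noise.** The two submatrices span a space $\mathcal A$ of dimension $D'=D+k^2\le2D$. Obtain $\ell_g$ by adding to $g$ a centered Gaussian field on $\mathcal A$ with covariance $e^{-\|z-z'\|^2/2}/D'$. This field is almost surely smooth.

Differentiating the covariance shows that, at each point, the gradient and Hessian of the field are independent. The gradient has law $\mathcal N(0,I/D')$. The Hessian applied to a unit vector $V\in\mathcal A$ has law $\mathcal N(0,(I+2VV^*)/D')$. So Assumption 3.2 holds.

**Information per query.** Only the lower gradient and the Hessian product depend on $\theta$. Let $V=(V_A,V_B)$ be the restriction of the input to $\mathcal A$, which we may normalize to $\|V\|\le1$ with equality unless $V=0$. Since $V_B$ has rank at most $r$,

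$$\langle Z_0,V_B\rangle^2\le1/b.$$

On $\mathcal A$, the output factor reveals only an orthogonal projection $\Pi=\Pi_A\oplus\Pi_B$. In each submatrix, it projects all columns onto one subspace of dimension at most $r$. Hence

$$\operatorname{rank}\Pi_A\le D/a,\qquad\|\Pi_BZ_0\|^2\le1/b.$$

Flipping sign $j$ changes $g$ by $\pm2\delta D^{-1/2}\rho_j\chi$. Both noise covariances dominate $I/D'$, apart from the uninformative Hessian answer when $V=0$. Therefore

$$\sum_j\mathrm{KL}_j\le4\delta^2\sum_j\Big(\|\Pi\nabla(\rho_j\chi)\|^2+\|\Pi\nabla^2(\rho_j\chi)[V]\|^2\Big).\tag{17}$$

Before projection, the $A$-components of the two vectors in (17) are

$$\chi\nabla\rho_j\qquad\text{and}\qquad\chi\nabla^2\rho_j[V_A]+\phi'\langle Z_0,V_B\rangle\nabla\rho_j.$$

As $j$ varies, each family forms the columns of a matrix with operator norm at most $Cb^{-1/2}$. After applying $\Pi_A$, their squared norms sum to at most $CD/(ab)$.

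The $B$-components are multiples of $Z_0$, with coefficients

$$\rho_j\phi'\qquad\text{and}\qquad\phi'\langle\nabla\rho_j,V_A\rangle+b^{1/2}\phi''\rho_j\langle Z_0,V_B\rangle.$$

The squares of these coefficients sum over $j$ to at most $C$. After applying $\Pi_B$, they contribute at most $C/b\le CD/(ab)$.

**Conclusion.** Lemma C.1 applies with $\kappa=C\delta^2D/(ab)$. If $N\le c\,ab/\delta^2$, the signs of any estimate of $\nabla\Phi(0)$ are wrong in at least $D/4$ coordinates in expectation. Each wrong sign costs squared error at least $\delta^2/D$. The mean squared error is thus at least $\delta^2/4>\eta^2$. Since $ab\ge\Gamma/8$, the theorem follows. □
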